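\documentclass[12pt]{article}
\usepackage[letterpaper,hcentering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Nrml}{N}
\DeclareMathOperator{\E}{E}
\newcommand{\dx}[1]{\,\mathrm{d}{#1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\len}[1]{\lVert{#1}\rVert}
\newtheorem*{theorem}{Theorem}

\title{Estimating a bivariate linear relationship\\ with acute triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonard (2011) derived a posterior density for the slope in the normal
errors-in-variables model as the limit of an analysis with truncated inverted
Wishart priors. I give a short proof of his result for three or more
noncollinear observations and any proper prior density of the slope. The factor
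that multiplies the prior density is the probability that a Gaussian triangle
is acute. Because a triangle has at most one obtuse angle, this factor is one
minus three Student $t$ tail probabilities. The closed form makes invariance
under interchange and scaling evident for Leonard's Cauchy prior, and his
original integral formula follows by asking which of two sides is longer. The
noninformative limit is obtained by monotone convergence.
\end{abstract}

\section{Introduction}\label{introduction}

When two linearly related quantities are both measured with error, neither has
a better claim to the horizontal axis, and neither has preferred units. An
inference about the slope ought to respect these facts. \citet{samuelson1942}
showed that they single out the geometric mean of the two ordinary least
squares (OLS) slopes among point estimates based on the correlation coefficient
and the ratio of standard deviations.

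A measure of uncertainty is harder to come by. If the true values and errors
are normal, the slope is not identified, and even the population covariance
matrix only confines it between the two regression slopes
\citep{frisch1934,reiersol1950}. Bayesian treatments include those of
\citet{lindley1968}, \citet{zellner1971} and \citet{erickson1989}.
\citet{leonard2011} found a prior that leads to a posterior density with
Samuelson's symmetries. His derivation normalizes an inverted Wishart density
over a region that depends on the slope. It splits the region in two, carries a
triple integral through three changes of variables, and arrives at two
integrals of a $t$ density against an $F$ distribution function. I know of no
other derivation.

This article will show that the integration can be avoided. The region is
defined by the nonnegativity of three variances, and these three conditions say
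that the three angles of a certain random triangle are not obtuse. No two of
them can fail together, and the probability that any one fails is a Student $t$
tail. The result is a closed form for every sample size $n\ge3$; Leonard gave
closed forms for $n=4$ and $n=6$.

Adding the probabilities of three obtuse angles is a familiar device in
geometric probability. \citet{portnoy1994} and \citet{eisenberg1996} found the
chance that a triangle with independent normal vertices is obtuse, and
\citet{finch2010} and \citet{edelman2015} use the device explicitly, Finch
together with the projection of one side on another. The orthogonal
decomposition used below goes back to \citet{bartlett1933}. The posterior
probability that a parameter value lies in an identified set, which is what the
triangle represents here, was studied in general by \citet{kline2016}. My
contribution is to connect these ideas to Leonard's density.

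\section{Formulation of the problem}\label{problem}

The model and prior are those of \citet{leonard2011}. There are $n$ independent
observations
\[
y_{1i}=\xi_i+u_{1i},\qquad y_{2i}=\alpha+\beta\xi_i+u_{2i},
\]
where $\xi_i\sim\Nrml(\mu_1,\tau^2)$, $u_{1i}\sim\Nrml(0,\sigma_1^2)$ and
$u_{2i}\sim\Nrml(0,\sigma_2^2)$ are independent. Each pair is bivariate normal
with mean $\mu=(\mu_1,\alpha+\beta\mu_1)$ and covariance
\[
\Sigma=\begin{pmatrix}\tau^2+\sigma_1^2&\beta\tau^2\\
\beta\tau^2&\beta^2\tau^2+\sigma_2^2\end{pmatrix}.
\]
The slope has a prior density, so the single value $\beta=0$ may be left out.
Solving for $\tau^2$, $\sigma_1^2$ and $\sigma_2^2$ shows that $\Sigma$ ranges
over the cone $R_\beta$ of positive-definite matrices satisfying
\begin{equation}\label{cone}
\Sigma_{12}/\beta\ge0,\qquad
\Sigma_{11}-\Sigma_{12}/\beta\ge0,\qquad
\Sigma_{22}-\beta\Sigma_{12}\ge0.
\end{equation}

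The location parameters $(\mu_1,\alpha)$ have a constant prior density, not
depending on the other parameters. Given $\beta$, the covariance has the
truncated inverted Wishart density
\begin{equation}\label{prior}
p(\Sigma\mid\beta)\propto\abs{\Sigma}^{-(\nu_0+3)/2}
\exp[-\tfrac{\nu_0}{2}\tr(M_\beta\Sigma^{-1})],\qquad
M_\beta=\kappa_0^2\begin{pmatrix}1&\rho_0\beta\\
\rho_0\beta&\beta^2\end{pmatrix},
\end{equation}
normalized over $R_\beta$, with $\nu_0>0$, $\kappa_0>0$ and $-1<\rho_0<1$. The
problem is to find the marginal posterior density of $\beta$ as
$\nu_0\downarrow0$.

Write $\nu=n-1$, and let $S$ be the sample covariance matrix with divisor
$\nu$. The sample correlation coefficient is $r=S_{12}/(S_{11}S_{22})^{1/2}$,
and the ratio of standard deviations is $l=(S_{22}/S_{11})^{1/2}$.

\section{The posterior probability density}\label{posterior}

Let $p_t(t;\nu)$ and $P_t(t;\nu)$ be the Student $t$ density and distribution
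function, and let $P_F(\,\cdot\,;\nu_1,\nu_2)$ be the $F$ distribution
function. For a given slope $\beta\ne0$, put
\[
b=\abs{\beta}/l,\qquad \rho=r\sign(\beta),\qquad
G(u)=P_t\Bigl(\frac{\sqrt\nu\,(u-\rho)}{\sqrt{1-\rho^2}};\nu\Bigr),
\]
and define
\begin{equation}\label{closed}
\boxed{\,J(\beta,\nu,r,l)=G(b)+G(1/b)-G(0)-1.\,}
\end{equation}

\begin{theorem}
Suppose that $n\ge3$, that $S$ is positive definite, and that the prior density
$p(\beta)$ is proper. Fix $\kappa_0>0$ and $-1<\rho_0<1$.
\begin{enumerate}
\item[(a)] The prior \eqref{prior} is proper for every $\nu_0>0$, and
\begin{equation}\label{limit}
\lim_{\nu_0\downarrow0}p(\beta\mid y)=
\frac{p(\beta)J(\beta,\nu,r,l)}
{\int_{-\infty}^\infty p(\beta)J(\beta,\nu,r,l)\dx{\beta}}
\end{equation}
for every $\beta\ne0$, and also in total variation.

\item[(b)] The function \eqref{closed} equals Leonard's expression
$I(b,\nu,\rho)+I(1/b,\nu,\rho)$, where
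\begin{equation}\label{I}
I(b,\nu,\rho)=\int_{t_-}^{t_+}p_t(t;\nu)\,P_F(F(t);\nu+1,\nu-1)\dx{t},
\end{equation}
with $t_-=-\sqrt\nu\,\rho/\sqrt{1-\rho^2}$,
$t_+=\sqrt\nu\,(b-\rho)/\sqrt{1-\rho^2}$ and
\[
F(t)=\frac{\nu-1}{\nu+1}\,\frac{\nu+t^2}{(t_+-t_-)^2-(t-t_-)^2}.
\]

\item[(c)] If $\beta/l$ is assigned the standard Cauchy prior density, the
limit \eqref{limit} is, for given $n$, a function $f(\beta,r,l)$ of the data
through $r$ and $l$ alone. It is invariant under scaling and interchange of the
coordinates:
\begin{equation}\label{invariance}
f(\beta,r,l)=c\,f(c\beta,r,cl)\quad(c>0),\qquad
f(\beta,r,l)=f(1/\beta,r,1/l)/\beta^2.
\end{equation}
\end{enumerate}
\end{theorem}

The proof rests on the identities
\begin{equation}\label{key}
J(\beta,\nu,r,l)=\Pr(\text{the triangle $0$, $bX$, $Y$ is acute})
=\Pr(\Sigma\in R_\beta).
\end{equation}
Here $X$ and $Y$ are standard normal vectors in $\mathbb{R}^\nu$ whose
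corresponding coordinates have correlation $\rho$, and $\Sigma$ has the
\emph{untruncated} inverted Wishart distribution with matrix $\nu S$ and $\nu$
degrees of freedom. Appendix~1 proves \eqref{key} and part (b). Appendix~2
shows that the integrated likelihood, suitably scaled, increases to
$\Pr(\Sigma\in R_\beta)$ as $\nu_0\downarrow0$, which gives part (a). Part (c)
is checked in Appendix~3.

\section{Examples}\label{examples}

\subsection{The most probable angle}\label{mode}

Let $Q(u)=1-2\rho u+u^2$. The derivative of $G$ is
\begin{equation}\label{g}
g(u)=\frac{\Gamma(\frac{\nu+1}{2})}{\sqrt\pi\,\Gamma(\frac\nu2)}\,
(1-\rho^2)^{\nu/2}\,Q(u)^{-(\nu+1)/2},
\end{equation}
and $g(1/u)=u^{\nu+1}g(u)$ for $u>0$. Differentiating \eqref{closed} in $b$,
and noting that it vanishes as $b\downarrow0$, gives
\begin{equation}\label{single}
J(\beta,\nu,r,l)=\int_0^b(1-u^{\nu-1})\,g(u)\dx{u}.
\end{equation}
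For either sign of $\beta$, therefore, $J$ increases strictly up to
$\abs{\beta}=l$ and decreases strictly afterward. When $r\ne0$, the higher
maximum has the sign of $r$, because $g(u)$ is larger for $\rho=\abs{r}$ than
for $\rho=-\abs{r}$ at every $u>0$. Thus the geometric mean estimate
$l\sign(r)$ maximizes $J$. Under the Cauchy prior, the posterior density of
$\theta=\arctan(\beta/l)$ is proportional to $J$, so its modes are exactly
$\pm\pi/4$ for every $n\ge3$. Leonard observed this for $n=4$ and $n=6$.

\subsection{Large samples}\label{large}

Hold $r\ne0$, $l$ and $p(\beta)$ fixed, and let $n\to\infty$. Then $G(u)$ tends
to 1 for $u>\rho$ and to 0 for $u<\rho$. By \eqref{closed}, $J$ tends to 1
strictly between the OLS slopes $rl$ and $l/r$, and to 0 outside the closed
interval they bound. Suppose that this interval has positive prior probability.
Since $0\le J\le1$, the density \eqref{limit} tends to the prior density
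restricted to the interval and renormalized. This agrees with the behavior
anticipated by \citet{lindley1968} and with the general theory of
\citet{moon2012}.

\section{Discussion}\label{discussion}

The simplification comes from working with the complement of $R_\beta$. The
cone itself is cut out by three inequalities at once, but its complement falls
into three disjoint pieces, each described by the value of one regression
coefficient. This is why the posterior density needs only three values of the
$t$ distribution function, instead of two quadratures at each slope.

The $F$ distribution in \eqref{I} is an artifact of dividing the acute
triangles according to the longer of two sides. That division is the one
Leonard makes in his region of integration. I use it only to recover his
formula; parts (a) and (c) do not depend on it.

Taking the limit before evaluating anything has a further advantage. Leonard's
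formula for the normalization factor involves an $F$ distribution with $\nu-1$
denominator degrees of freedom and is derived for $\nu>1$, whereas the prior
needs a normalization factor for $\nu_0$ near zero. The argument of Appendix~2
never evaluates that factor. It checks directly that the factor is finite, and
monotonicity justifies passing the limit through the integral over $\beta$.

\appendix
\section*{Appendices}

\subsection*{Appendix 1: The normalization factor as a probability}

I take as known the inverted Wishart density \citep[][Chapter~7]{anderson2003}.
If $\Psi$ is a positive-definite $2\times2$ matrix and $z_1,\dots,z_\nu$,
$\nu\ge2$, are independent $\Nrml(0,\Psi^{-1})$ column vectors, then
$\Sigma=(\sum_i z_iz_i\T)^{-1}$ has density
\begin{equation}\label{iw}
H(\nu)^{-1}\abs{\Psi}^{\nu/2}\abs{\Sigma}^{-(\nu+3)/2}
\exp[-\tfrac12\tr(\Psi\Sigma^{-1})]
\end{equation}
on the positive-definite matrices, where
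$H(\nu)=2^\nu\sqrt\pi\,\Gamma(\frac\nu2)\Gamma(\frac{\nu-1}2)$. The factor that
normalizes the kernel of \eqref{iw} over $R_\beta$ is accordingly
$H(\nu)\abs{\Psi}^{-\nu/2}\Pr(\Sigma\in R_\beta)$. In this appendix $r$ and $l$
are computed from $\Psi$; they are the sample values when $\Psi=\nu S$.

\paragraph{The triangle.}
Let $O$ be the rotation through a right angle. An invertible symmetric
$2\times2$ matrix $A$ satisfies $OA^{-1}O\T=A/\abs{A}$. Hence
\[
\Sigma/\abs{\Sigma}=\sum_i(Oz_i)(Oz_i)\T,\qquad
Oz_i\sim\Nrml(0,\Psi/\abs{\Psi}).
\]
Let $X$ and $Z$ be independent standard normal vectors in $\mathbb{R}^\nu$, and
put $Y=\rho X+\sqrt{1-\rho^2}\,Z$. The pairs $(X_i,\sign(\beta)\,l\,Y_i)$ are
independent, with covariance matrix $\Psi/\Psi_{11}$. Since $R_\beta$ is a
cone, positive factors do not matter, and $\Pr(\Sigma\in R_\beta)$ may be
computed with $\Sigma$ replaced by the Gram matrix of $X$ and
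$\sign(\beta)\,l\,Y$. The conditions \eqref{cone} then read
\[
bX\cdot Y\ge0,\qquad bX\cdot(bX-Y)\ge0,\qquad Y\cdot(Y-bX)\ge0.
\]
They say that the triangle with vertices $0$, $bX$ and $Y$ has no obtuse angle.
Degenerate, right and isosceles triangles occur with probability zero and will
be ignored.

\paragraph{The three angles.}
Resolve $Z$ along and across $X$, writing $N=Z\cdot X/\len{X}$ and
$V=\len{Z}^2-N^2$. Given $X$, these are independent $\Nrml(0,1)$ and
$\chi^2_{\nu-1}$ variables, so $X$, $N$ and $V$ are mutually independent. By
definition, $T=\sqrt\nu\,N/\len{X}$ has the $t$ distribution with $\nu$ degrees
of freedom. The regression coefficient
\begin{equation}\label{U}
U=\frac{X\cdot Y}{\len{X}^2}=\rho+\sqrt{1-\rho^2}\,\frac{T}{\sqrt\nu}
\end{equation}
therefore has distribution function $G$. So does $U'=X\cdot Y/\len{Y}^2$,
because $(X,Y)$ and $(Y,X)$ have the same distribution.

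The angle at $0$ is obtuse when $U<0$, the angle at $bX$ when $U>b$, and the
angle at $Y$ when $U'>1/b$. At most one of these events occurs, so
\[
\Pr(\Sigma\in R_\beta)=1-G(0)-[1-G(b)]-[1-G(1/b)]=J(\beta,\nu,r,l).
\]
This proves \eqref{key}.

\paragraph{The longer side.}
If $\len{Y}>b\len{X}$, the angle at $Y$ is smaller than the angle at $bX$ and
cannot be obtuse. Such a triangle is acute exactly when $0<U<b$, that is, when
$t_-<T<t_+$. The vector $(X,N)$ is standard normal in $\mathbb{R}^{\nu+1}$, so
its length is independent of its direction, and $T$ depends only on the
direction. Thus
\[
W=\frac{(\len{X}^2+N^2)/(\nu+1)}{V/(\nu-1)}
=\frac{\nu-1}{\nu+1}\,\frac{\nu+T^2}{\nu V/\len{X}^2}
\]
has the $F$ distribution with $\nu+1$ and $\nu-1$ degrees of freedom and is
independent of $T$. By Pythagoras, $\len{Y}^2=U^2\len{X}^2+(1-\rho^2)V$. For
$t_-<T<t_+$, it follows from \eqref{U} that
\[
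\len{Y}>b\len{X}
\iff \frac{\nu V}{\len{X}^2}>(t_+-t_-)^2-(T-t_-)^2
\iff W<F(T).
\]
So \eqref{I} is the probability that the triangle is acute and
$\len{Y}>b\len{X}$. Exchanging $X$ with $Y$ and shrinking the triangle by the
factor $b$ turns the remaining case, $\len{Y}<b\len{X}$, into this one with
$1/b$ in place of $b$. Adding the two cases proves part (b).

\paragraph{Fractional degrees of freedom.}
The theorem needs only integer $\nu$, but Leonard also uses his formula for
real $\nu>1$, and the same argument covers this. By Bartlett's decomposition, a
Wishart matrix with identity scale and $\nu$ degrees of freedom is the Gram
matrix of $X=(\sqrt{C},0)$ and $Z=(N,\sqrt V)$, with independent
$C\sim\chi^2_\nu$, $N\sim\Nrml(0,1)$ and $V\sim\chi^2_{\nu-1}$. Use these
vectors above. The exchange of $X$ and $Y$ is a symmetry of the Wishart density
of their Gram matrix. The independence of $T$ and $C+N^2\sim\chi^2_{\nu+1}$
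holds because the density of $(\sqrt C,N)$ factors in polar coordinates.

\subsection*{Appendix 2: The noninformative limit}

Put $\delta=\abs{M_\beta\Sigma^{-1}}^{1/2}$ and
$h_\beta(\Sigma)=\delta\exp[-\tfrac12\tr(M_\beta\Sigma^{-1})]$. The two
eigenvalues of $M_\beta\Sigma^{-1}$ are positive, and their arithmetic mean is
at least their geometric mean $\delta$, so
\begin{equation}\label{hbound}
0<h_\beta(\Sigma)\le\delta e^{-\delta}<1.
\end{equation}
In this notation the prior \eqref{prior} is
\begin{equation}\label{hprior}
p(\Sigma\mid\beta)=k^{-1}h_\beta(\Sigma)^{\nu_0}\abs{\Sigma}^{-3/2},\qquad
k=\int_{R_\beta}h_\beta(\Sigma)^{\nu_0}\abs{\Sigma}^{-3/2}\dx{\Sigma}.
\end{equation}
With $D=\diag(1,\beta)$, the map $\Sigma\mapsto D\Sigma D$ takes $R_1$ onto
$R_\beta$ and preserves the measure $\abs{\Sigma}^{-3/2}\dx{\Sigma}$. Also
$M_\beta=DM_1D$, so that $h_\beta(D\Sigma D)=h_1(\Sigma)$. Hence $k$ does not
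depend on $\beta$.

To see that $k$ is finite, take $\beta=1$ and write
$(\tau^2,\sigma_1^2,\sigma_2^2)=s\,(q_1,q_2,q_3)$, with $s>0$ and $q$ in the
unit simplex. Then $\mathrm{d}\Sigma=s^2\dx{s}\dx{q}$ and
$\abs{\Sigma}=s^2\Delta$, where $\Delta=q_1q_2+q_2q_3+q_3q_1$. For fixed $q$,
$\delta$ is proportional to $1/s$, and \eqref{hbound} gives
\[
k\le\int_0^\infty(\delta e^{-\delta})^{\nu_0}\frac{\mathrm{d}\delta}{\delta}
\int\Delta^{-3/2}\dx{q}.
\]
The first integral converges for $\nu_0>0$. So does the second: where $q_i$ is
the largest coordinate, $\Delta\ge(1-q_i)/3$, while the slice of the simplex at
fixed $q_i$ has measure $1-q_i$.

Now $(\mu_1,\alpha)\mapsto\mu$ has unit Jacobian, and integrating the normal
likelihood over $\mu$ leaves a constant multiple of
$\abs{\Sigma}^{-\nu/2}\exp[-\tfrac12\tr(\nu S\Sigma^{-1})]$. Multiplied by the
factor $\abs{\Sigma}^{-3/2}$ of \eqref{hprior}, this is proportional to the
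density \eqref{iw} with $\Psi=\nu S$. Taking expectations under that density,
\[
p(\beta\mid y)=\frac{p(\beta)L_{\nu_0}(\beta)}
{\int_{-\infty}^\infty p(\beta)L_{\nu_0}(\beta)\dx{\beta}},\qquad
L_{\nu_0}(\beta)=
\E\bigl[h_\beta(\Sigma)^{\nu_0}\,\mathbf{1}\{\Sigma\in R_\beta\}\bigr].
\]
As $\nu_0\downarrow0$, \eqref{hbound} shows that
$h_\beta(\Sigma)^{\nu_0}\uparrow1$. By monotone convergence and \eqref{key},
\[
L_{\nu_0}(\beta)\uparrow\Pr(\Sigma\in R_\beta)=J(\beta,\nu,r,l),
\]
and the denominator increases to $\int pJ\dx{\beta}$. This limit lies in
$(0,1]$, because $p$ is proper and each $R_\beta$ has nonempty interior. That
proves \eqref{limit}. Pointwise convergence of probability densities implies
convergence in total variation by Scheff\'e's lemma, completing part (a).

\subsection*{Appendix 3: Invariance properties}

The remaining check is essentially Leonard's. The Cauchy prior makes
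$\arctan(\beta/l)$ uniform. It depends on the data through $l$, which does not
affect part (a), where the data are fixed. With $\tilde\beta=\beta/l$, the
limit \eqref{limit} becomes
\[
f(\beta,r,l)=\frac{l}{l^2+\beta^2}\,\frac{J(\tilde\beta,\nu,r,1)}{m},\qquad
m=\int_{-\infty}^\infty
\frac{J(\tilde\beta,\nu,r,1)}{1+\tilde\beta^2}\dx{\tilde\beta},
\]
where $m$ depends only on $\nu$ and $r$. Scaling leaves $\tilde\beta$
unchanged, and interchange replaces it by $1/\tilde\beta$. Neither changes
\eqref{closed}. The factor $l/(l^2+\beta^2)$ satisfies both equations in
\eqref{invariance}, and therefore $f$ does too.

\subsection*{Appendix 4: Special cases}

For $n=3$, $G(u)=\tfrac12+\tfrac12(u-\rho)/\sqrt{Q(u)}$. When $b=1$ and
$\rho=\tfrac12$, the triangle has the same shape distribution as one with three
independent standard normal vertices in the plane. Equation \eqref{closed}
gives $\tfrac34+\tfrac34-\tfrac14-1=\tfrac14$, the known probability that such
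a triangle is acute \citep{portnoy1994}.

For $n=4$ and $n=6$, the identities
\[
\frac{\mathrm{d}}{\mathrm{d}u}\,\frac{u}{Q(u)}=\frac{1-u^2}{Q(u)^2},\qquad
\frac{\mathrm{d}}{\mathrm{d}u}\,\frac{u(1-\rho u+u^2)}{Q(u)^2}
=\frac{1-u^4}{Q(u)^3}
\]
evaluate \eqref{single}:
\begin{align*}
J(\beta,3,r,l)&=\frac{2}{\pi}(1-r^2)^{3/2}\,
\frac{\abs{\tilde\beta}}{1-2r\tilde\beta+\tilde\beta^2},\\
J(\beta,5,r,l)&=\frac{8}{3\pi}(1-r^2)^{5/2}\,
\frac{\abs{\tilde\beta}\,(1-r\tilde\beta+\tilde\beta^2)}
{(1-2r\tilde\beta+\tilde\beta^2)^2}.
\end{align*}
Multiplied by the Cauchy density and normalized, these are the two closed forms
of \citet[][Appendix~4]{leonard2011}.

\end{document}
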